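# Conditional lower bounds for computing and maximizing influence without simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether fast deterministic bounds can replace simulation in computing and maximizing influence. Assuming the nondeterministic strong exponential time hypothesis (NSETH), we show that they cannot, even for independent cascade models on sparse directed acyclic graphs. Let $n$ and $m$ be the numbers of vertices and edges, and fix a rational $0<\alpha\le 1$. Then no deterministic algorithm running in time $O(m^{1+\alpha/10})$ distinguishes a seed of influence at least $n/2$ from a seed of influence at most $n^\alpha/4$. A constant number of linear-time simulations suffices for the same task. Consequently, every upper or lower bound computable deterministically in that time is wrong by a factor of at least $n^{1-\alpha}$ on some networks. Under the same hypothesis, no deterministic $O(m^{1.04})$-time algorithm selects a single seed within a factor $n^{0.04}$ of the optimum. The proof converts an algebraic certificate for the number of solutions of a formula into a network whose cascade tests the certificate.

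## 1 Introduction

The spread of a disease, a rumor, or a product is often modeled as a random process on a network. The central quantity is the influence of a seed set, which is the expected number of vertices eventually infected. Kempe et al. [9] showed that a greedy algorithm approximately maximizes influence in triggering models, including the independent cascade model. Exact evaluation is #P-hard [7], so such algorithms estimate influence by simulation. With careful sampling, a $(1-1/e-\varepsilon)$-approximate seed set can be found in nearly linear time. This was shown for a fixed number of seeds by Borgs et al. [4], and recently for any number by Seddighin [16] and Zhang [19].

A second line of work replaces simulation by deterministic formulas. Examples include maximum-probability paths [7], spectral bounds based on the hazard matrix [11], nonbacktracking walks [1], and message passing [13]. Khim, Jog, and Loh [10] derived upper and lower bounds for all triggering models, and proposed maximizing the lower bounds as a scalable alternative to simulation. They controlled the ratio between their bounds in linear threshold models whose outgoing weights sum to less than one. They left open the problem of controlling the gap in general triggering models.

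It is usually easy to construct a network on which a particular formula performs badly. The larger question is whether some better formula could be both fast and accurate on all networks. We give a negative answer, assuming NSETH [5]. For every fixed $\alpha>0$, any bound computable deterministically in time $m^{1+o(1)}$ is wrong by a factor of $n^{1-\alpha}$ on some independent cascade models. For comparison, the trivial bounds $1$ and $n$ differ by a factor of $n$. We also show that the nearly linear-time maximization algorithms cannot be derandomized without a polynomial loss in time or accuracy. To our knowledge, earlier hardness results for influence apply equally to randomized algorithms, and so do not separate the two approaches.

The closest earlier work is in complexity theory. Williams [18] gave a randomized verifier for the number of solutions of a formula, and deduced that fast deterministic identity testing for arithmetic circuits would refute NSETH. Chen and Tell [6] used this verifier to obtain a conditional lower bound on the cost of general derandomization. Abboud and Backurs [2] showed that fast deterministic approximation of longest common subsequences would imply circuit lower bounds.

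Our proof uses Williams's certificate, the splitting of variables into blocks from [3, 12], and the amplification method of Moore and Shannon [14] and Valiant [17]. Two obstacles must be overcome. First, a cascade cannot carry out the verifier's arithmetic. We arrange for an incorrect certificate to lower a transmission probability slightly, through convexity. Second, amplifying this small change ordinarily requires many copies of the network, which would cancel the time saved. We instead give each input of the amplifier a different portion of the certificate.

Section 2 describes the models and the hypothesis. Section 3 states the results on influence bounds, and Section 4 presents the two reductions behind them. Section 5 treats influence maximization, and Section 6 lists limitations and open questions. Proofs appear in the appendices.

## 2 Preliminaries

### 2.1 Independent cascade and triggering models

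An independent cascade model is a directed graph $G=(V,E)$ with a probability $b_{ij}$ on each edge. Each edge is *live* independently with its probability. A vertex is infected if it is reachable from the seed set $A$ along live edges. The influence $\mathcal I(A)$ is the expected number of infected vertices, including the seeds. We write $\mathbb P(s\to t)$ for the probability of a live path from $s$ to $t$.

In a triggering model, each vertex independently chooses its live incoming edges according to an arbitrary distribution. Independent cascades are a special case, so our results also apply to methods intended for all triggering models.

### 2.2 The hardness hypothesis

A $k$-CNF formula is a conjunction of distinct clauses, each containing at most $k$ literals. The following hypothesis was introduced by Carmosino et al. [5].

**Hypothesis (NSETH).** For every $\delta>0$, there is a $k$ such that no nondeterministic algorithm recognizes the unsatisfiable $k$-CNF formulas on $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

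We say that a nondeterministic algorithm *counts* satisfying assignments if at least one branch outputs a number, and every number output is correct. Such an algorithm also recognizes unsatisfiable formulas.

### 2.3 Notation

We write $n=|V|$ and $m=|E|$, and assume that there are no isolated vertices. Edge probabilities are ratios of $O(\log n)$-bit integers. Running times refer to a random-access machine with words of logarithmic length.

A *two-terminal network* is an acyclic independent cascade model with a source $s$ that has no incoming edges and a sink $t$ that has no outgoing edges. Its *reliability* is $\mathbb P(s\to t)$. Networks of reliabilities $p$ and $p'$ may be joined in series, giving reliability $pp'$, or in parallel, giving $1-(1-p)(1-p')$.

## 3 Influence bounds for independent cascade models

### 3.1 Main result

We begin with a decision problem that any informative bound must solve.

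**Definition 1.** Fix a rational $0<\alpha\le1$. An *instance* is an acyclic independent cascade model with $n/2\le m\le 2n$, together with distinct vertices $s,t$ such that $s$ has no incoming edges and $\mathcal I(\{t\})\ge n/2$. The instance is

- *high* if $\mathcal I(\{s\})\ge n/2$ and $\mathbb P(s\to t)\ge 1-1/n$;
- *low* if $\mathcal I(\{s\})\le n^\alpha/4$ and $\mathbb P(s\to t)\le 1/n$.

An algorithm *separates* these classes if, for all sufficiently large $n$, it accepts every high instance and no low instance. A nondeterministic algorithm accepts when at least one branch accepts.

**Theorem 1.** *Suppose a deterministic or nondeterministic algorithm separates high and low instances in time $O(m^{1+\alpha/10})$. Then for every $k$, the satisfying assignments of a $k$-CNF formula on $\nu$ variables can be counted nondeterministically in time*
$$O\big(2^{(1-\alpha/1100)\nu}\big).$$
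*In particular, no such algorithm exists if NSETH holds.*

**Remark:** The infected fraction lies in $[0,1]$, and its means in the two cases differ by at least $1/4$. A constant number of simulations therefore separates the classes with probability $0.99$, in time $O(m)$. For $\alpha=1$, Theorem 1 excludes deterministic time $O(m^{1.1})$ under NSETH.

### 3.2 Closeness of bounds

Theorem 1 constrains upper and lower bounds separately.

**Corollary 1.** *Assume NSETH, and fix a rational $0<\alpha\le 1$. Let $LB$ and $UB$ be computable deterministically in time $O(m^{1+\alpha/10})$ for a given seed in an acyclic independent cascade model.*

*(i) If $LB(\{s\})\le\mathcal I(\{s\})$ always holds, then there are arbitrarily large networks with*
$$\mathcal I(\{s\})\ge n/2\quad\text{and}\quad LB(\{s\})\le n^\alpha/4.$$

*(ii) If $UB(\{s\})\ge\mathcal I(\{s\})$ always holds, then there are arbitrarily large networks with*
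$$\mathcal I(\{s\})\le n^\alpha/4\quad\text{and}\quad UB(\{s\})\ge n/2.$$

No assumption is made about the form of the bounds. The corollary applies to path sums, spectral quantities, message passing, and any refinement of these within the stated time. Thus some restriction on the network, such as the row-sum condition of [10], is necessary for a fast bound to have a small gap. Since Theorem 1 allows nondeterminism, supplying a certificate for a lower bound does not help if the certificate must be checked deterministically within the same time.

### 3.3 Network reliability

Two-terminal reliability has a randomized polynomial-time approximation scheme on all directed graphs [8]. The following much weaker task is solved by a single simulation, with error probability at most $1/n$.

**Corollary 2.** *Assuming NSETH, no deterministic $O(m^{1.1})$-time algorithm distinguishes $\mathbb P(s\to t)\ge1-1/n$ from $\mathbb P(s\to t)\le1/n$ in directed acyclic graphs.*

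## 4 Constructing the hard networks

The proof of Theorem 1 passes through a problem about set systems.

**Definition 2.** A *table* consists of:

- a set of $D\ge1$ *features*;
- a list of $N\ge7$ sets of features, called *queries*;
- a list of $P\ge1$ pairs $(\rho^+,\rho^-)$ of sets of features, called *rows*;
- an integer $U_0$.

Repetitions are allowed in both lists. Let $U(\rho)$ be the number of queries disjoint from the row $\rho$. We require that $U(\rho^+)+U(\rho^-)=2U_0$ for every pair.

A pair is *balanced* if $U(\rho^+)=U(\rho^-)$. The table is *consistent* if all pairs are balanced, and *corrupt* if at least half are unbalanced.

### 4.1 From formulas to tables

**Theorem 2.** *Fix $k$ and rationals $\lambda\ge1$ and $0<\gamma<1$. Given a $k$-CNF formula on $\nu$ variables, with $\nu$ sufficiently large, put $K=2^{\nu/(1+\lambda)}$. There is a nondeterministic algorithm, running in time $O(K^{\lambda+3\gamma})$, each branch of which either rejects or outputs a number and $\nu$ tables with*
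$$P=O(K^\lambda),\qquad N\le K^{1+\gamma},\qquad D\le K^\gamma .$$
*Moreover:*

*(i) on some branch, all the tables are consistent;*

*(ii) whenever the number differs from the number of satisfying assignments, some table is corrupt.*

Comparing every row with every query would take about $K^{\lambda+1}=2^\nu$ steps. The tables are smaller than this by almost a factor of $K$. It therefore suffices to check them in time close to their size.

### 4.2 From tables to cascades

**Theorem 3.** *Given a table and an integer $T\ge4$, one can construct a two-terminal network with*
$$O\big((P+N^{9.6})\,D\log^2T\big)$$
*vertices and edges, such that:*

*(i) its reliability is at least $1-1/T$ if the table is consistent;*

*(ii) its reliability is at most $1/T$ if the table is corrupt;*

*(iii) in all cases, $\mathcal I(\{s\})=O(N^{9.6}D\log^2T)$.*

*The construction is deterministic, and its running time is the displayed size bound times a polylogarithmic factor.*

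The essential point is that $P$ and the power of $N$ are added rather than multiplied. The following example shows how a cascade detects imbalance.

**Example:** Let a row infect its features, and let each feature infect the queries containing it. Let each infected query transmit to $t$ with probability $\pi\in(0,1)$. Starting from the row $\rho$, the sink escapes with probability $(1-\pi)^{N-U(\rho)}$. If $U(\rho^\pm)=U_0\pm F$, the average escape probability over the pair is
$$(1-\pi)^{N-U_0}\cosh\big(F\ln(1-\pi)\big).\tag{1}$$
This is smallest exactly when $F=0$. Hence errors in different pairs cannot cancel.

## 5 Maximizing influence

A seed selection algorithm need not estimate influence, so Theorem 1 does not apply to it directly. Nevertheless, selection is hard even with a budget of one seed.

**Theorem 4.** *Assuming NSETH, no deterministic $O(m^{1.04})$-time algorithm finds, in every acyclic independent cascade model, a vertex $u$ with*
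$$\mathcal I(\{u\})\ge n^{-0.04}\max_{v\in V}\mathcal I(\{v\}).$$

In contrast, the randomized algorithm of Borgs et al. [4] finds a constant-factor approximation in time $O(m\log n)$ with constant success probability.

Theorem 4 also limits the use of surrogates. Suppose a set function can be evaluated at all singletons in total deterministic time $O(m^{1.04})$. Under NSETH, its best singleton is sometimes polynomially far from optimal for the true influence, whether or not the function is monotone and submodular.

## 6 Discussion

We have shown that, under NSETH, randomness gives a polynomial speedup for both estimating and maximizing influence. The results are conditional, and they do not exclude slower deterministic polynomial-time approximations. The exponent $1.1$ is probably not optimal. Under the derandomization assumptions of Chen and Tell [6], high and low instances can be separated in deterministic time $O(m^{2+\varepsilon})$ for every $\varepsilon>0$, which suggests a true exponent between $1.1$ and $2$.

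Our networks are directed, have unequal edge probabilities, and support long cascades. It would be interesting to know whether a similar separation holds for undirected graphs or for short cascades. The proof also does not cover linear threshold models, where the upper bound of [10] is exact on acyclic graphs.

## A Proof of Theorem 2

Implicit constants in this appendix may depend on $k,\lambda,\gamma$. Fix integers
$$j>2k/\gamma,\qquad J=\binom jk,\qquad v>2\lambda(J+1)/\gamma .$$

**Splitting the variables.** Let $\nu_1$ be the least multiple of $v$ that is at least $\lambda\nu/(1+\lambda)$. Let $\nu_2$ be the least multiple of $j$ that is at least $\nu/(1+\lambda)$. Add $O(1)$ unused variables so that there are $\nu_1+\nu_2$ in total. This multiplies the count by a known power of two.

Write an assignment as $(a,b)\in\{0,1\}^{\nu_1}\times\{0,1\}^{\nu_2}$, and divide $b$ into $j$ equal blocks. There are $\Theta(K^\lambda)$ choices of $a$ and $\Theta(K)$ choices of $b$.

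Let $I$ be a set of $k$ blocks, and let $\beta$ be an assignment to these blocks. Define $f_{I,\beta}(a)=1$ if $(a,\beta)$ satisfies every clause whose $b$-variables all lie in the blocks of $I$. Otherwise, set $f_{I,\beta}(a)=0$. There are $O(K^{k/j})$ such functions. Every clause meets at most $k$ blocks, so the number of satisfying extensions of $a$ is
$$c(a)=\sum_b\prod_I f_{I,b_I}(a),$$
where $b_I$ is the restriction of $b$ to $I$. Each product has $J$ factors.

**Extending to a field.** Put $d=2^{\nu_1/v}$ and $H=\{0,\dots,d-1\}$, and identify the choices of $a$ with $H^v$. Take the first $\nu$ primes exceeding $2Jvd$. Since $d$ is exponential in $\nu$, the prime number theorem shows that they are at most $4Jvd$ for large $\nu$. Their product exceeds $2^{\nu_2}$. We construct one table for each such prime $q$. Note that $q=\Theta(K^{\lambda/v})$.

Let $\tilde f_{I,\beta}$ be the polynomial over $\mathbb F_q$ that has degree less than $d$ in each of $v$ variables and agrees with $f_{I,\beta}$ on $H^v$. Its values on $\mathbb F_q^v$ can be computed with $O(q^{v+1})$ field operations, by interpolating along one coordinate at a time. Define
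$$C(r)=\sum_b\prod_I\tilde f_{I,b_I}(r),\qquad r\in\mathbb F_q^v.$$
The polynomial $C$ has total degree less than $Jvd<q/2$, and $C(a)\equiv c(a)\pmod q$ for $a\in H^v$.

For $x\in\mathbb F_q$, let $\langle x\rangle\in\{0,\dots,q-1\}$ be its representative. Define the integer
$$Z(r)=\sum_b\Big\langle\prod_I\tilde f_{I,b_I}(r)\Big\rangle .$$
Then $Z(r)\equiv C(r)\pmod q$. Also $0\le Z(r)<2^\ell$, where $\ell=\nu_2+\lceil\log_2q\rceil$. The algorithm computes neither $C$ nor $Z$.

**The certificate.** For every $r\in\mathbb F_q^v$, the algorithm guesses an integer $0\le z(r)<2^\ell$. It interpolates $z\bmod q$ by the unique polynomial of degree less than $q$ in each variable, again using $O(q^{v+1})$ operations. It rejects unless this polynomial has total degree less than $q/2$.

If the checks pass for all primes, it computes, for each $a\in H^v$, the least nonnegative integer having the guessed residues $z(a)$ modulo the respective primes. It outputs the sum of these integers, divided by the factor due to the unused variables.

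The guess $z=Z$ passes the checks. If $z\equiv C\pmod q$ everywhere for every prime, the Chinese remainder theorem shows that the output is correct. Otherwise, for some prime, $z\bmod q$ and $C$ are distinct polynomials of total degree less than $q/2$. By the Schwartz–Zippel lemma [15], a nonzero polynomial of total degree $e$ vanishes on at most a fraction $e/q$ of $\mathbb F_q^v$. Hence:
$$\text{if the output is wrong, then for some }q,\ \ z(r)\ne Z(r)\text{ for at least half of all }r.\tag{2}$$

**The rows.** For $r\in\mathbb F_q^v$ and $\sigma\in\{1,-1\}$, form a word over $\mathbb F_q$ that lists:

- all the values $\tilde f_{I,\beta}(r)$;
- the binary digits $z_0,\dots,z_{\ell-1}$ of $z(r)$;
- the sign $\sigma$.

A feature is a pair consisting of a position in the word and a symbol of $\mathbb F_q$. The row $\rho_r^\sigma$ contains, for each position, the feature naming the symbol that occurs there. The pairs of the table are $(\rho_r^+,\rho_r^-)$. Thus $P=q^v=O(K^\lambda)$, and $D=O(K^{k/j+\lambda/v})$, which is at most $K^\gamma$ for large $\nu$.

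**The queries.** Consider the following nonnegative integer-valued functions of a word, with $\sigma$ read as an integer:
$$\psi_b=q+\sigma\Big\langle\prod_I\tilde f_{I,b_I}(r)\Big\rangle\quad\text{for each }b,\qquad \psi'_i=2^i-\sigma2^iz_i\quad\text{for }0\le i<\ell .$$
Each $\psi_b$ reads $J+1$ positions, and each $\psi_i'$ reads two.

For each of these functions $\psi$, consider every assignment $\tau$ of symbols to the positions it reads, with signs in $\{1,-1\}$ and digits in $\{0,1\}$. Include $\psi(\tau)$ copies of the query
$$\{(p,x):\ \psi\text{ reads position }p,\ \ x\ne\tau_p\}.$$
A row is disjoint from this query exactly when its word agrees with $\tau$. Therefore $U(\rho_r^\sigma)$ is the sum of all the functions, evaluated at the word of that row:
$$U(\rho_r^\sigma)=U_0+\sigma\big(Z(r)-z(r)\big),\qquad U_0=q2^{\nu_2}+2^\ell-1 .$$
The number of queries is $N=O(Kq^{J+1})$, and $N\ge U_0$. So $7\le N\le K^{1+\gamma}$ for large $\nu$.

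We have obtained a table in which the pair indexed by $r$ is balanced exactly when $z(r)=Z(r)$. The guess $z=Z$ proves (i), and statement (2) proves (ii).

Computing the functions $f_{I,\beta}$, extending them, checking the certificate, and writing the rows take time $K^{\lambda+\gamma}\nu^{O(1)}$. Writing the queries takes time $K^{1+2\gamma}\nu^{O(1)}$. Since $\lambda\ge1$, the total is $O(K^{\lambda+3\gamma})$. ∎

## B Proof of Theorem 3

### B.1 Amplification with unequal inputs

Given four two-terminal networks, join the first two in series, join the last two in series, and join the results in parallel. If their reliabilities are $x_1,\dots,x_4$, the new reliability is
$$\Gamma(x_1,x_2,x_3,x_4)=1-(1-x_1x_2)(1-x_3x_4).$$
This function is increasing in each argument on $[0,1]^4$. Let $\varphi=(\sqrt5-1)/2$, so that $1-\varphi^2=\varphi$. Then $\Gamma(\varphi,\varphi,\varphi,\varphi)=\varphi$, and each partial derivative at this point equals $\varphi^2$. Put
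$$\Delta=4\varphi^2=1.527\ldots$$

An *amplifier of height $h$* applies this operation along a complete four-ary tree with $4^h$ input networks. Valiant [17] analyzed this construction for inputs of equal probability. We need to know that it responds to the average of unequal inputs.

**Lemma 1.** *Suppose the inputs have reliabilities $\varphi+e_i$, where $|e_i|\le E$ and $\Delta^hE\le2^{-11}$. Let $\bar e$ be the average of the $e_i$. Then the reliability $p$ of the amplifier satisfies*
$$|p-\varphi-\Delta^h\bar e|\le32(\Delta^hE)^2 .$$

*Proof.* On $[0,1]^4$, the pure second derivatives of $\Gamma$ vanish, and the mixed ones have absolute value at most $1$. If $|x_i-\varphi|\le M$ for all $i$, Taylor's theorem therefore gives
$$\Big|\Gamma(x)-\varphi-\frac\Delta4\sum_{i=1}^4(x_i-\varphi)\Big|\le6M^2.\tag{3}$$

We use induction on $h$. The case $h=0$ is immediate. For $h\ge1$, put $Y=\Delta^{h-1}E$. By induction, the reliabilities of the four subtrees differ from $\varphi$ by at most $Y+32Y^2\le2Y$. By (3), the error at the root is at most
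$$32\Delta Y^2+24Y^2\le32\Delta^2Y^2,$$
where we used $\Delta^2-\Delta\ge3/4$. ∎

### B.2 Distributing the table

Set
$$\pi=\frac1{2N},\qquad \eta=\frac1{1600N^2},\qquad \kappa=\frac\eta4=\frac1{6400N^2}.$$
Since $N\ge7$, we have $32\eta\le2^{-11}$. Choose $h\ge0$ so that
$$X:=32\eta\Delta^h\in[2^{-13},2^{-11}].$$
Then $\Delta^h\le N^2$. Since $\ln4/\ln\Delta<3.3$, it follows that $4^h\le N^{6.6}$.

Put $R=4^h/\kappa=O(N^{8.6})$ and $g=\lceil P/R\rceil$. Repeat the list of pairs cyclically until it has length $Rg$. This length is at least $P$, so complete repetitions make up at least half of the new list. Thus, if the table is corrupt, at least a quarter of the new list is unbalanced.

Divide the list into $R$ *groups* of $g$ pairs. Divide the groups into $4^h$ *cells* of $1/\kappa$ groups each.

### B.3 The network of a group

The network of a group has a source, a sink, a vertex for each of its $2g$ rows, and its own vertex for each feature and each query. Its edges are:

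- from the source to each row, with probability $\kappa/(2g)$;
- from each row to each feature it contains, with probability $1$;
- from each feature to each query containing it, with probability $1$;
- from each query to the sink, with probability $\pi$.

A row $\rho$ has a live path to the sink with probability
$$\omega(\rho)=1-(1-\pi)^{N-U(\rho)} .$$
Let $\omega_G$ be the average of $\omega$ over the rows of the group, and let $p_G$ be the reliability of its network.

The union bound gives $p_G\le\kappa\omega_G$. Considering only outcomes in which exactly one edge leaving the source is live gives $p_G\ge(1-\kappa)\kappa\omega_G$. Since $p\le-\ln(1-p)\le p+p^2$ for $0\le p\le1/2$, we obtain
$$|-\ln(1-p_G)-\kappa\omega_G|\le\kappa^2.\tag{4}$$

Put $\omega_0=1-(1-\pi)^{N-U_0}$. We have $0\le U_0\le N$ and $(1-\pi)^N\ge1/2$, so $0\le\omega_0\le1/2$. The average of $\omega$ over a balanced pair is $\omega_0$.

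For an unbalanced pair, the integer $F$ in (1) is nonzero. Using $\cosh x\ge1+x^2/2$ and $|\ln(1-\pi)|\ge\pi$, the average of $\omega$ over such a pair is at most
$$\omega_0-\pi^2/4=\omega_0-100\eta.\tag{5}$$

### B.4 The network of a cell

Join the $1/\kappa$ group networks of a cell in parallel, and add a direct edge of probability $\theta$ from the source to the sink. Choose $\theta$, the same for all cells, so that
$$y:=(1-\theta)e^{-\omega_0}\quad\text{satisfies}\quad|y-(1-\varphi-2\eta)|\le\eta/2 .$$
This is possible because $e^{1/2}(1-\varphi)<1$. A suitable $\theta$ with $O(\log N)$ bits can be computed from $N$ and $U_0$ in polylogarithmic time. Note that $1/3\le y\le1/2$.

Let $p_i$ be the reliability of cell $i$. Let $u_i$ be its fraction of unbalanced pairs, and let $\bar\omega_i$ be the average of $\omega$ over its rows. Summing (4) over its groups gives
$$y\,e^{\omega_0-\bar\omega_i-\kappa}\le1-p_i\le y\,e^{\omega_0-\bar\omega_i+\kappa}.$$

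If $u_i=0$, then $\bar\omega_i=\omega_0$, and $1-p_i\le ye^\kappa\le y+\kappa$. Therefore
$$p_i\ge\varphi+\eta\qquad\text{if }u_i=0.\tag{6}$$

In general, (5) gives $\omega_0-\bar\omega_i\ge100\eta u_i$. Hence
$$1-p_i\ge y(1+100\eta u_i-\kappa)\ge y+32\eta u_i-\kappa,$$
and so
$$p_i\le\varphi+3\eta-32\eta u_i.\tag{7}$$

### B.5 Combining the cells

Use the $4^h$ cells as the inputs of an amplifier of height $h$, and let $p$ be its reliability. By monotonicity, we may bound $p$ by replacing the inputs with the bounds (6) or (7). In both cases, the replacement values differ from $\varphi$ by at most $E=32\eta$. Lemma 1 applies, with error at most $32X^2\le X/64$.

If the table is consistent, (6) gives
$$p\ge\varphi+X/32-X/64\ge\varphi+2^{-19}.$$
If the table is corrupt, the average of the $u_i$ is at least $1/4$. The average deviation in (7) is then at most $-5\eta$, so
$$p\le\varphi-5X/32+X/64\le\varphi-2^{-19}.$$

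The network constructed so far has size $O(R(g+N)D)=O((P+N^{9.6})D)$. The gap is now constant, so we can afford to copy the whole network.

An amplifier with identical inputs iterates the map $A(p)=1-(1-p^2)^2$. Since
$$A(p)-p=p(1-p)(p^2+p-1),$$
the iterates tend to $1$ from above $\varphi$, and to $0$ from below $\varphi$. A constant number of levels therefore brings the two cases within $1/8$ of $1$ and $0$, respectively.

Also, $A(p)\le2p^2$ and $1-A(p)\le4(1-p)^2$. Each further level thus replaces an error $\varepsilon$ by at most $4\varepsilon^2$. After $\lceil\log_2\log_2T\rceil$ further levels, the error is at most $1/T$. This uses $O(\log^2T)$ copies, which proves (i), (ii), and the size bound.

Each copy has $O(R(N+D))=O(N^{9.6}D)$ vertices other than rows. A row is infected only if its single incoming edge is live, so each group has at most $\kappa$ infected rows in expectation. This proves (iii).

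Finally, the construction only copies the lists in the table and computes $h,g,\pi,\kappa,\theta$. It never evaluates $U(\rho)$. This gives the stated running time, and all probabilities have $O(\log n)$ bits. ∎

## C Proofs for Section 3

**Proof of Theorem 1.** Fix $k$. Apply Theorem 2 with $\lambda=9.8/\alpha$ and $\gamma=0.001$. Let $L$ be a power of two between $K^{\lambda+2\gamma}$ and $4K^{\lambda+2\gamma}$. Apply Theorem 3 to each table with $T=2L$.

We have $N^{9.6}D\le K^{9.62}$ and $PD=O(K^{\lambda+\gamma})$. Since $\lambda\ge9.8$, each network has at most $L$ vertices and at most $L$ edges for large $\nu$.

Add $L$ new vertices, each receiving an edge of probability $1$ from $t$. Now $n$ and $m$ both lie in $[L,2L]$, and $\mathcal I(\{t\})\ge n/2$. The result is an instance in the sense of Definition 1.

If the table is consistent, then $\mathbb P(s\to t)\ge1-1/n$ and
$$\mathcal I(\{s\})\ge1+L(1-1/T)\ge L\ge n/2.$$
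So the instance is high. If the table is corrupt, then $\mathbb P(s\to t)\le1/n$ and, for large $\nu$,
$$\mathcal I(\{s\})\le O(K^{9.62}\log^2L)+L/T\le K^{9.8}/4\le n^\alpha/4 .$$
So the instance is low.

Run the separating algorithm on all $\nu$ instances, rejecting if a run exceeds its time bound. If every run accepts, output the number supplied by Theorem 2. By Theorem 2(i), some branch produces an output. By Theorem 2(ii), a wrong number is accompanied by a low instance, so it is never output. No assumption is needed about tables that are neither consistent nor corrupt.

For the running time, note that
$$(\lambda+2\gamma)(1+\alpha/10)\le\lambda+0.98+2.2\gamma<\lambda+0.99 .$$
Including the constructions and all factors polynomial in $\nu$, the total time is $O(K^{\lambda+0.99})$. Since $K^{\lambda+1}=2^\nu$ and $1+\lambda\le10.8/\alpha$, this is $O(2^{(1-\alpha/1100)\nu})$. The exponent does not depend on $k$, so NSETH fails. ∎

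**Proof of Corollaries 1 and 2.** If the conclusion of Corollary 1(i) fails, the test $LB(\{s\})>n^\alpha/4$ accepts all sufficiently large high instances. It accepts no low instance, because $LB$ is a lower bound.

If the conclusion of (ii) fails, the test $UB(\{s\})\ge n/2$ rejects all sufficiently large low instances. It accepts every high instance, because $UB$ is an upper bound.

An algorithm as in Corollary 2 separates high and low instances for $\alpha=1$. In each case, Theorem 1 contradicts NSETH. ∎

## D Proof of Theorem 4

Suppose such an algorithm exists. Take $\alpha=0.9$, and consider an instance with $n_0$ vertices and $m_0=\Theta(n_0)$ edges. Form $Q=\lceil n_0^{0.045}\rceil$ copies, and identify their vertices $s$. The resulting graph is acyclic and has $O(n_0^{1.045})$ vertices and edges. On this graph, the approximation factor of the algorithm is $O(n_0^{0.0418})$.

If the instance is high, then $s$ has influence at least $Q(n_0/2-1)$. Every other vertex reaches only its own copy, so it has influence at most $n_0$. The ratio is $\Omega(n_0^{0.045})$. For large $n_0$, the algorithm must therefore return $s$.

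If the instance is low, then $s$ has influence at most $Qn_0^{0.9}$, while each copy of $t$ has influence at least $n_0/2$. The ratio is $\Omega(n_0^{0.055})$. For large $n_0$, the algorithm cannot return $s$.

Accepting exactly when the algorithm returns $s$ therefore separates high and low instances. The running time is $O(n_0^{1.045\cdot1.04})=O(m_0^{1.09})$. By Theorem 1, NSETH fails. ∎
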